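# Spectral patterns of networks of dynamical systems with feedback loops and no two-cycles

Claude

*Autonomous unpublished manuscript*

**Abstract—** Linear networks of stochastic processes are usually assumed to have rational transfer functions, as a technical convenience. We show that this assumption carries information about the topology. We consider directed graphs that may contain feedback loops but no two-cycles, and ask when each of two such graphs can explain the generic spectra of the other. An explanation may use non-causal rational links of any order. We prove that this happens exactly when the graphs have the same *spectral pattern*, an invariant that can be compared in cubic time and that extends the pattern of an acyclic graph. Otherwise, a generic first-order network on one of the graphs already excludes the other. As a consequence, almost every tournament is singled out by the exact spectrum of a generic network on it, although such a network has no nontrivial Wiener separation and all tournaments fit every static covariance near the identity.

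## I. INTRODUCTION

Before reconstructing a network from measured signals, one needs to know which topologies the signals can tell apart. For Directed Acyclic Graphs (DAGs) of random variables the answer is the pattern, formed by the skeleton and the inverted forks with non-adjacent parents [3], [4]. Materassi [1] carried this answer over to the Linear Dynamic Graphs of [2], by showing that Wiener separation makes a set of rationally related processes a semi-graphoid.

In [1], rationality serves to define the spaces in which Wiener filters act. Here we ask whether it says anything about the graph. Among DAGs it does not, since an acyclic model is fitted to a spectrum by rational operations. Fitting a feedback loop requires solving algebraic equations, and these may be solvable at every frequency without having a rational solution. Our main result, Theorem 20, determines the resulting equivalence classes for all graphs without two-cycles.

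The closest work is on static Gaussian models with cycles. Ghassami, Yang, Kiyavash and Zhang [5] give a criterion, in terms of sequences of Givens rotations, for two graphs to generate exactly the same covariances. Our "slide" is their reversible acute rotation. Johnson and Semnani [6] point out that no structural characterization is available, and prove that equality of characteristic imsets is sufficient. Améndola et al. [7] compute the dimension of models without two-cycles and give another sufficient condition. In the static setting, inequivalent graphs can share an open set of covariances. We show that dynamics removes this ambiguity, and we give a complete structural invariant. We do not use the necessity part of the criterion in [5]. The passage from a parameter-dependent change of model to a fixed sequence of moves is proved here directly.

On the dynamic side, [8] obtains identifiability from causality and minimum-phase assumptions, which we do not make. The work [9] uses the field of rational functions to extend static identification criteria to time series. Our argument rests on a difference between that field and the reals, expressed by a Hilbert irreducibility property.

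Section II introduces the models and Section III the spectral pattern. Section IV turns explanations into rational changes of parameters, and Section V classifies the graphs related by invertible ones. Section VI collects the results and applies them to reconstruction.

**Notation:**

- $V=\{1,\dots,n\}$ is the set of nodes.
- $\mathrm{pa}(v)$ is the set of parents of $v$, and $F_v:=\{v\}\cup\mathrm{pa}(v)$ is its *family*.
- $T^*(z):=T(1/z)^T$. For constant matrices, $*$ is the conjugate transpose.
- $\Phi_x$ is the power spectral density, with $\Phi_{Tx}=T\Phi_xT^*$.
- $E_{ij}$ is a matrix unit.
- A matrix is *supported on* $S$ if it vanishes outside $S\times S$.

## II. A CLASS OF MODELS FOR NETWORKS WITH LOOPS

Graphs have no self-loops. A graph is *oriented* if it has no two-cycle. Longer cycles are allowed.

**Definition 1 (Linear Dynamic Graph [1]):** A Linear Dynamic Graph (LDG) is a system $x=e+H(z)x$. The matrix $H$ is real-rational, has zero diagonal and has no poles on the unit circle. The density $\Phi_e$ is diagonal and rational. We require $\det(I-H)\not\equiv0$. A graph $G$ *explains* a process $x$ if $x$ satisfies such a system with $H_{vi}=0$ whenever $i\notin\mathrm{pa}(v)$.

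To speak of generic data we use the following finite-dimensional families.

**Definition 2:** A *network of order $\ell$* on $G$ is a tuple $\theta=(A_0,\dots,A_\ell)$ of real matrices whose $(v,i)$ entries vanish for $i\notin F_v$, such that the determinant and the diagonal entries of $A(z):=\sum_tA_tz^{-t}$ have no zeros on the unit circle. Its process is $x=A^{-1}w$, with $w$ standard white noise.

This is the LDG with $H_{vi}=-A_{vi}/A_{vv}$ and $e_v=w_v/A_{vv}$. The networks of order $\ell$ form a nonempty open set of parameters. A set of parameters is *thin* if a nonzero polynomial vanishes on it, and *generic* means outside a thin set.

**Definition 3:** For fixed $\ell$, we write $G\rightsquigarrow G'$ if the networks of order $\ell$ on $G$ that are explained by $G'$ do not form a thin set.

The order $\ell$ restricts only the network that produces the data. The explanation may have any order.

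Suppose that $\Phi_x$ is positive definite on the circle and that $G$ explains $x$. If $a_v$ is row $v$ of $I-H$, then

$$\Phi_x^{-1}=\sum_vR_v(z),\qquad R_v:=a_v^*a_v/\Phi_{e_v},\tag{1}$$

where $R_v$ has rank one and is supported on $F_v$.

Conversely, suppose that $\Phi_x^{-1}=\sum_vR_v$ with $R_v$ real-rational and supported on $F_v$. Suppose also that, everywhere on the circle, $R_v$ is finite, positive semidefinite of rank one, and has $(R_v)_{vv}>0$. Take as row $v$ of $I-H$ the row $v$ of $R_v$ divided by $(R_v)_{vv}$. Then $(I-H)x$ has a diagonal spectrum, so $G$ explains $x$.

**Example 4:** Let $K=\Phi_x^{-1}$ come from a directed triangle. The three terms of (1) have diagonal entries $(\alpha_1,\beta_2)$, $(\alpha_2,\beta_3)$ and $(\alpha_3,\beta_1)$, with $K_{ii}=\alpha_i+\beta_i$. Put $k_{ij}=K_{ij}K_{ji}$. Then

$$(K_{11}K_{22}K_{33}-K_{11}k_{23}-K_{22}k_{13}-K_{33}k_{12})^2-4k_{12}k_{23}k_{13}=(\alpha_1\alpha_2\alpha_3-\beta_1\beta_2\beta_3)^2 .$$

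This reflects the two-to-one parametrization of a cycle [10]. For static data it says that a number is nonnegative. For an LDG it says that a rational function is a perfect square.

## III. SPECTRAL PATTERNS AND SLIDES

In this section $G$ and $G'$ are oriented.

**Definition 5 (Head, successor, chain):** A node $v$ is the *head* of a set $S$ if $v\in S\subseteq F_v$. If $\mathrm{pa}(v)$ has a head, this head is the *successor* $s(v)$ of $v$. The *chain* of $v$ is $v,s(v),s(s(v)),\dots$.

A set has at most one head, because $G$ is oriented. The sets having a head form the support of the characteristic imset [6]. A chain either stops at a node with no successor or runs into a cycle. The inclusion $\mathrm{pa}(v)\subseteq F_{s(v)}$ has the following consequence.

> $(\ast)$ A subset $S$ of $F_v$ stays inside the families along the chain of $v$ until the chain meets $S$. The first node of $S$ that is met is the head of $S$.

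It also gives $|F_{s(v)}|\ge|F_v|-1$.

**Definition 6 (Spectral pattern):** The *spectral pattern* $\mathcal P(G)$ consists of the sets $S$ that have a head whose chain contains a node $u$ with $|F_u|\le|S|$. The first such node is the *root* $r(S)$.

Note that $|F_{r(S)}|=|S|$, and that $F_v\in\mathcal P(G)$ with root $v$. The spectral pattern of a directed triangle consists of the three pairs. That of a complete DAG consists of all nonempty sets.

**Definition 7 (Lists and slides):** A *list* $L$ is a collection of $n$ subsets $L_j\subseteq V$ that admits an *assignment*, that is, a bijection $m$ from the indices to $V$ with $m(j)\in L_j$. Lists that differ by reindexing are identified. The families of $G$ form the list $L(G)$. If $x,y\in L_b$ and $L_a=L_b\setminus\{x\}$, a *slide* replaces $L_a$ by $L_b\setminus\{y\}$.

Slides are reversible. They produce lists, since one can exchange $m(a)$ and $m(b)$ if $m(a)=y$.

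**Lemma 8:** In every list obtained from $L(G)$ by slides, member $v$ belongs to $\mathcal P(G)$ and has root $v$. In particular, the members are distinct.

*Proof:* Let $T\in\mathcal P(G)$ have $k+1$ elements, and let $w_0,\dots,w_p$ be the chain from its head to its root. All families along it have more than $k$ elements. Let $S\subset T$ have $k$ elements. By $(\ast)$, either the head of $S$ is one of the $w_i$, or $S=\mathrm{pa}(w_p)$ and its head, if any, is $s(w_p)$.

In both cases, $S\in\mathcal P(G)$ if and only if the chain continues beyond $w_p$ to a node whose family has at most $k$ elements, and the first such node is $r(S)$. This does not depend on $S$. So a slide preserves membership and roots. ∎

**Lemma 9:** Let $T\in\mathcal P(G)$ have $k$ elements, and let a list contain all families of $G$ with more than $k$ elements. A member equal to one of $T$ and $F_{r(T)}$ can be changed into the other by slides, with all other members restored at the end. Only that member and larger ones are involved.

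*Proof:* We use downward induction on $k$. Let $v_0,\dots,v_p$ be the chain from the head of $T$ to its root. If $p=0$, then $T=F_{r(T)}$.

Otherwise, for $i<p$, the families $F_{v_i}$ and $F_{v_{i+1}}$ share the set $\mathrm{pa}(v_i)$, which has at least $k$ elements. So $T$ is joined to $F_{v_p}$ by a sequence of $k$-sets in which any two consecutive terms have a union $T^+$ of size $k+1$ inside some $F_{v_i}$ with $i<p$.

Since $T^+\not\subseteq F_{v_p}$, the chain of $v_i$ meets $T^+$ before $v_p$, by $(\ast)$. Thus $T^+\in\mathcal P(G)$. By induction we can change the member $F_{r(T^+)}$ into $T^+$, perform the required slide inside $T^+$, and change it back. ∎

We say that $G$ and $G'$ *agree above $k$* if the families of $G'$ with more than $k$ elements can be turned into those of $G$ by slides among themselves. This relation is symmetric and holds for $k=n$.

**Lemma 10:** Suppose that $G$ and $G'$ agree above $k$, and that every $k$-element family of either graph lies in the spectral pattern of the other. Then they agree above $k-1$.

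*Proof:* Turn the larger families of $G'$ into those of $G$. By Lemma 9, change each $k$-element family of $G'$ into a $k$-element family of $G$. The results are distinct, by Lemma 8 applied to $G'$. So $G$ has at least as many $k$-element families as $G'$. By symmetry the numbers are equal, and all those of $G$ have been obtained. ∎

**Theorem 11:** For oriented graphs the following are equivalent.

1. $\mathcal P(G)=\mathcal P(G')$.
2. Every family of either graph lies in the spectral pattern of the other.
3. $L(G)$ and $L(G')$ are related by slides.

These conditions can be tested in $O(n^3)$ steps.

*Proof:* Condition 1 implies 2, and 2 implies 3 by Lemma 10. By Lemmas 8 and 9, $\mathcal P(G)$ is the collection of all sets that occur in lists obtained from $L(G)$ by slides. So 3 implies 1. Testing 2 requires finding the heads of $O(n)$ sets and following $O(n)$ chains. ∎

## IV. RATIONAL TRANSITIONS INDUCED BY SPECTRA

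We now consider the decompositions (1) at a single frequency.

**Definition 12:** For a list $L$, let $\Theta(L)$ be the set of tuples $R=(R_j)$ of Hermitian positive semidefinite matrices of rank one, with $R_j$ supported on $L_j$ and $K(R):=\sum_jR_j$ positive definite. We write $\Theta(G)$ for $\Theta(L(G))$. A *transition* is a rational map $\Theta(L)\dashrightarrow\Theta(L')$ that preserves $K$.

Charts are obtained by writing $R_j=d_ja_j^*a_j$, with one prescribed entry of the row $a_j$ equal to 1. The coordinates are the $d_j$ and the real and imaginary parts of the other entries, and "rational" refers to these coordinates. Thus $\Theta(L)$ is a connected manifold, and $\dim\Theta(G)=n+2|E|$, where $E$ is the edge set. Since $0\le R_j\le K(R)$, the map $K$ is proper into the positive definite cone.

The set $\Theta(L)$ is Zariski dense in the irreducible complex variety $\Theta_{\mathbb C}(L)$ of tuples of complex rank-one matrices with the same supports and invertible sum. An assignment $m$ gives the point $p_m:=(E_{m(j)m(j)})_j$, with $K(p_m)=I$. The point $o\in\Theta(G)$ is the one given by the identity assignment.

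The next lemma is the Hermitian form of [7, Lemma 6].

**Lemma 13:** If $G$ is oriented, then $K$ is an immersion at $o$. Hence its generic fibres are finite.

*Proof:* At $o$ we have $\delta K_{vv}=\delta d_v$. For each edge $i\to v$ we have $\delta K_{vi}=\delta(a_v)_i$, because $v\notin F_i$. ∎

**Proposition 14:** A slide induces a birational transition. If $L(G)$ and $L(G')$ are related by slides, then $G'$ explains a generic network of order $\ell\ge1$ on $G$.

*Proof:* With the notation of Definition 7, put $\Pi=R_a+R_b$ and

$$R_b'=\Pi E_{yy}\Pi/\Pi_{yy},\qquad R_a'=\Pi-R_b'.\tag{2}$$

The Schur complement $R_a'$ is positive semidefinite of rank one and is supported on $L_b\setminus\{y\}$. The same formula with $x$ in place of $y$ is the inverse. So (2) is a bijection between the sets where $\Pi_{xx}\Pi_{yy}\ne0$.

Compose these maps along the slides. Call $R\in\Theta(G)$ *bad* if $\Pi_{xx}\Pi_{yy}=0$ at some step, or if some $(R'_v)_{vv}$ vanishes at the end. Each of these conditions forces an entry of a row to vanish, and semialgebraic bijections preserve dimension. So the bad set has real codimension at least 2. Among real tuples it has codimension at least 1. The same bounds hold for the invertible matrices whose rows $a_v$ give a bad tuple $(a_v^*a_v)_v$.

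For $0<\omega<\pi$, the real-linear map $\theta\mapsto A(e^{i\omega})$ is onto the complex matrices with the support prescribed by $G$, since $\ell\ge1$. The bad pairs $(\theta,\omega)$ therefore have codimension at least 2, and they project to a thin set of $\theta$. The frequencies $0$ and $\pi$ exclude another thin set. For all remaining $\theta$, formula (2) gives a real-rational decomposition to which the converse of (1) applies. ∎

In the other direction, an explanation may depend on $\theta$ in an arbitrary way. The next result extracts a single formula from such explanations. Its proof adapts the Bertini–Noether argument [11].

**Proposition 15:** Let $G$ be oriented, let $G'$ be any directed graph with edge set $E'$, and let $\ell\ge1$. If $G\rightsquigarrow G'$, then $|E'|\ge|E|$. If moreover $|E'|=|E|$, there is a transition $\varphi:\Theta(G)\dashrightarrow\Theta(G')$.

*Proof:* Let $X$ be the vector space of pairs $(Q,P)$ of complex matrices with the support prescribed by $G$. Their rows define a dominant map

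$$\pi:X\dashrightarrow\Theta_{\mathbb C}(G),\qquad R_v=P_v^TQ_v .$$

Its generic fibres are the orbits of $(Q,P)\mapsto(tQ,t^{-1}P)$, with $t$ diagonal. Put $\gamma(\theta,z)=(A(z),A(1/z))$, so that $\Phi_x^{-1}=K\pi\gamma$. For $z\notin\{0,\pm1\}$ the map $\gamma(\cdot,z)$, on complex parameters, is linear and onto.

*Step 1: a finite covering.* Let $M$ and $M'$ be the Zariski closures of the images of $K$ for the two graphs. By (1), $K\pi\gamma(\theta,z)\in M'$ for a Zariski dense set of $\theta$. So $M\subseteq M'$. Since $\dim M=n+2|E|$ and $\dim M'\le n+2|E'|$, the first claim follows.

If $|E'|=|E|$, then $M=M'$ and $K$ is generically finite on $\Theta_{\mathbb C}(G')$. Hence

$$Y=\{(\xi,R'):K(R')=K\pi(\xi)\}$$

is a finite unramified covering over a dense Zariski open subset of $X$. After discarding a thin set of $\theta$, each explanation lifts the curve $\gamma(\theta,\cdot)$ rationally to a component of this covering. One component $Y_0$ serves for a set $\Xi$ of parameters that is not thin.

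We claim that $Y_0$ has degree one. Suppose not. The complement in $X$ of an algebraic set of complex codimension 2 is simply connected. So $Y_0$ is branched along some irreducible hypersurface $D\subset X$.

*Step 2: the condition $\gamma(\theta,z)\in D$ does not depend on $z$.* Put $\Bbbk=\mathbb C(\theta)$. The field $\Bbbk(z)$ is purely transcendental over $\mathbb C(X)$, because $(Q,P,A_2,\dots,A_\ell,z)$ are coordinates for it. So the minimal polynomial $g$ of a generator of $\mathbb C(Y_0)$ stays irreducible over $\Bbbk(z)$.

After rescaling the unknown, $g$ is monic with coefficients in $\mathbb C[\theta,z]$. For $\theta\in\Xi$ outside a thin set, it has a root in $\mathbb C[z]$, of degree bounded independently of $\theta$. Having such a root is a constructible condition on $\theta$. It holds on a dense set, hence at the generic point. Thus $g$ has a root in $\Bbbk_1(z)$ for some finite Galois extension $\Bbbk_1/\Bbbk$, and so it splits there.

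It follows that $\Bbbk_1(z)/\Bbbk(z)$ is ramified along the irreducible hypersurface $\gamma^{-1}(D)$, taken over $z\notin\{0,\pm1\}$. An extension of constants is unramified at every valuation that is trivial on $\Bbbk$. Therefore $\gamma^{-1}(D)$ does not dominate the space of $\theta$. It is then the product of a hypersurface in that space with $\mathbb C\setminus\{0,\pm1\}$.

*Step 3: no such $D$ exists.* Restrict to $A_2=\dots=A_\ell=0$. Each pair $(Q_{vi},P_{vi})^T$ is then obtained from the corresponding entries of $(A_0,A_1)$ by the matrix

$$C_z=\begin{pmatrix}1&1/z\\1&z\end{pmatrix}.$$

By Step 2, $D$ is invariant under $C_zC_{z'}^{-1}$ acting on all pairs at once. The Lie algebra of the linear stabilizer of $D$ thus contains the simultaneous action of

$$N=\frac{dC_z}{dz}C_z^{-1}=\frac1{z-1/z}\begin{pmatrix}z^{-2}&-z^{-2}\\-1&1\end{pmatrix}.$$

The actions $(Q,P)\mapsto(Qt,P)$ and $(Q,P)\mapsto(tQ,t^{-1}P)$ lift to $Y$, by $R'\mapsto R't$ and $R'\mapsto R'$. The diagonal group is connected, so both actions preserve $Y_0$ and each of its branch hypersurfaces. The Lie algebra therefore also contains $\mathrm{diag}(1,0)$ acting on the pairs in one column $i$, and $\mathrm{diag}(1,-1)$ acting on the pairs in one row $v$.

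Bracketing $N$ with these two elements gives a multiple of $N_{12}E_{12}+N_{21}E_{21}$ acting on the pair $(v,i)$ alone. One more bracket separates $E_{12}$ from $E_{21}$. Hence $D$ is invariant under a separate copy of $SL_2$ on each pair. This group has an open orbit whose complement has codimension 2, so it preserves no hypersurface. The claim is proved.

*Step 4: the transition.* The component $Y_0$ is the graph of a rational map that is constant on the fibres of $\pi$. It gives $\varphi:\Theta_{\mathbb C}(G)\dashrightarrow\Theta_{\mathbb C}(G')$. For $\theta\in\Xi$ and all but finitely many $z$ on the circle, the matrices $\varphi\pi\gamma(\theta,z)$ come from (1) and are Hermitian. Since $\Xi$ is not thin and $\theta\mapsto A(e^{i\omega})$ is onto, $\varphi$ has Hermitian values on $\Theta(G)$. By the law of inertia, $n$ Hermitian rank-one matrices with positive definite sum are all positive semidefinite. ∎

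**Corollary 16:** Let $G$ and $G'$ be oriented and $\ell\ge1$. If $G\rightsquigarrow G'$ and $G'\rightsquigarrow G$, there is a birational transition between them.

*Proof:* Proposition 15 gives transitions in both directions. The two function fields are finite extensions of $\mathbb C(M)$, and each embeds in the other over $\mathbb C(M)$. Their degrees are therefore equal, and $\varphi$ is birational. Its inverse also commutes with conjugate transposition, so it is a transition by the law of inertia. ∎

## V. RIGIDITY OF BIRATIONAL TRANSITIONS

In the next two lemmas $G$ is oriented, $L$ is a list, and $\psi:\Theta(L)\dashrightarrow\Theta(G)$ is a birational transition with inverse $\varphi$. Heads and successors refer to $G$.

Both maps commute with conjugation by diagonal unitary matrices $t$. Indeed, for generic $R$ and $t$ near $I$, the point $t^{-1}\cdot\psi(t\cdot R)$ moves continuously in a finite fibre of $K$. It therefore equals $\psi(R)$, and the identity extends by rationality.

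If $m(j)$ and $m(j')$ both lie in $L_j\cap L_{j'}$, exchanging them gives another assignment. We call this a *swap*.

**Lemma 17:** There is an open set $W\subseteq\Theta(L)$ on which $\psi$ is regular and depends only on $K(R)$, such that the set $\mathcal A:=\{m:p_m\in W\}$ has these properties.

(a) $\mathcal A$ is not empty.

(b) $\mathcal A$ is closed under swaps.

(c) If $m\in\mathcal A$ and $m(j)\in S\subseteq L_j$, then $S$ has a head.

*Proof:* By Lemma 13, $K$ has an analytic left inverse $\lambda$ on a small closed ball around $o$. Choose a neighbourhood $\mathcal O$ of $I$, in the domain of $\lambda$, that misses the image of the boundary sphere. The part $\mathcal U$ of the ball lying over $\mathcal O$ is open and closed in $K^{-1}(\mathcal O)\subseteq\Theta(G)$.

The entries of $\psi$ are locally bounded, because $\psi$ preserves $K$. A locally bounded rational function in lowest terms has a denominator whose real zero set has codimension at least 2. Otherwise the numerator would vanish on a piece of codimension one and the two would share a factor. Hence the regular points of $\psi$ in any small ball form a connected set.

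Let $W$ be the union of the balls over $\mathcal O$ whose regular points are sent into $\mathcal U$. It is open and closed in $K^{-1}(\mathcal O)\subseteq\Theta(L)$, and $\psi=\lambda\circ K$ on it. A rational function that is analytic at a point is regular there, by faithful flatness of the ring of analytic germs over the local ring. So $\psi$ is regular on $W$, and $\psi(p_m)=o$ for $m\in\mathcal A$.

(a) We use a real version of the fixed-point argument of Kollár and Szabó [12]. Centre the chart at $o$. Diagonal sign matrices act by changing the signs of coordinates. Let the coordinates tend to zero in $\varphi$, one at a time. By boundedness, each limit exists generically and is a bounded rational map of the remaining coordinates. It commutes with sign matrices, and its graph lies in the closure of the graph of $\varphi$.

The final value lies in $\Theta(L)$ by properness, has $K=I$, and is fixed by all sign matrices. Its matrices are thus diagonal, so it equals some $p_m$. It is a limit of points $\varphi(R)$ with $R\in\mathcal U$ generic. These points lie in $W$, hence so does $p_m$.

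(b) Rotate the two rows in the plane of the coordinates $m(j)$ and $m(j')$. This joins the two points by a path in $K^{-1}(I)$.

(c) Consider the tuples in which $R_j$ is supported on $S$ and every other $R_i$ is a positive multiple of $E_{m(i)m(i)}$. They form an irreducible family containing $p_m$, so $\psi$ restricts to a rational map on it.

These tuples are fixed by the sign change of any node outside $S$. Each matrix of $\psi(R)$ is therefore supported either on $S$ or on a single node outside $S$. Near $p_m$, the matrix of index $v\notin S$ is close to $E_{vv}$, so it is a multiple of $E_{vv}$. By rationality this holds generically on the whole family.

Thus the $S\times S$ block of $K(R)$ is a sum of positive semidefinite matrices supported on the sets $F_v\cap S$, $v\in S$. This property passes to limits. Let the other $R_i$ tend to zero and let $R_j$ tend to a rank-one matrix with full support $S$. Every nonzero summand is then proportional to that matrix, so $S\subseteq F_v$ for some $v\in S$. ∎

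The next lemma uses the injectivity of $\psi$ to control the cycles of the successor map.

**Lemma 18:** Let $Z$ be a cycle of the successor map, and suppose that $L$ contains the families $F_v$, $v\in Z$, with $F_v$ indexed by $v$. Then the sets $F_v\setminus Z$, $v\in Z$, are all equal, and every $m\in\mathcal A$ maps $Z$ onto $Z$.

*Proof:* The inclusions $F_v\setminus Z\subseteq F_{s(v)}\setminus Z$ hold around the cycle, so they are equalities. Call the common set $N_Z$.

Suppose that $m\in\mathcal A$ and $m(Z)\ne Z$. Call the nodes of $m(Z)\setminus Z\subseteq N_Z$ *hubs*, and the nodes of $Z\setminus m(Z)$ *holes*. Their numbers are equal and positive.

*Step 1: all assignments that agree with $m$ outside $Z$ belong to $\mathcal A$.* Let $\mu$ be such an assignment. We increase the number of $v\in Z$ with $\mu(v)=v$ by swaps.

Suppose that $\mu(v)$ is a hub for some $v\in Z$ that is not a hole. Then $v=\mu(w)$ for some $w\in Z$. Swapping the values at $v$ and $w$ is allowed and increases the number.

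Otherwise the hubs are assigned exactly to the holes. If some non-hole $v\in Z$ has $\mu(v)\ne v$, choose one whose chain reaches a hole $t$ in the fewest steps. The nodes strictly between $v$ and $t$ are assigned to themselves, so none of them is $\mu(v)$. By $(\ast)$, $\mu(v)\in F_t$. We can swap the values at $v$ and $t$, and the previous case applies.

The process ends with every non-hole assigned to itself and the hubs assigned to the holes. Any two assignments of this kind are related by swaps. So $\mu$ is related to $m$ by swaps, and Lemma 17(b) applies.

Let $m_1$ be an assignment of this final kind. Define $m_2(v)=m_1(s(v))$ on $Z$, and $m_2=m_1$ elsewhere. This is an assignment, since $m_2(v)$ is either $s(v)$ or a hub. Thus $m_1$ and $m_2$ are distinct elements of $\mathcal A$.

*Step 2: two points of $W$ with the same $K$.* Call a $Z\times Z$ matrix *admissible* if its row $v$ vanishes outside $F_v\cap Z$. By $(\ast)$, any two nodes of $F_v\cap Z$ form a set with a head, so they are adjacent. For admissible $B$, the matrix $B^*B$ therefore lies in the space of Hermitian matrices that vanish at non-adjacent pairs of distinct nodes of $Z$.

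This space has the same dimension as $\Theta$ of the subgraph induced on $Z$. By Lemma 13, each of its elements near $I$ equals $B_1^*B_1$ for an admissible $B_1$ near $I$.

Let $\Sigma$ be the admissible permutation matrix whose row $v$ has its 1 in column $s(v)$. For every admissible $B$ near $\Sigma$ we obtain a unitary $U$ with $UB=B_1$ admissible, and $U\to\Sigma^{-1}$ as $B\to\Sigma$.

Now choose $R\in\Theta(L)$ as follows. The rows generating the matrices $R_v$, $v\in Z$, form the block $(B\Delta,\ C)$ in the columns $(Z,N_Z)$. Here:

- $B$ is admissible and near $\Sigma$;
- $\Delta$ is diagonal, with a small $\varepsilon>0$ at the holes and 1 elsewhere;
- $C$ is near the zero-one matrix recording the hubs assigned by $m_2$.

The other $R_j$ are near those of $p_m$. Such tuples fill an open subset of $W$ close to $p_{m_2}$.

Multiply the block on the left by $U$. This preserves the supports and $K$, and gives a tuple $\tilde R\in W$ close to $p_{m_1}$. Hence $\tilde R\ne R$, while $\psi(\tilde R)=\psi(R)$. For generic $R$ the map $\varphi$ is regular at $\psi(R)$. Then $\tilde R=\varphi\psi(\tilde R)=\varphi\psi(R)=R$, a contradiction. ∎

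**Theorem 19:** Two oriented graphs related by a birational transition have the same spectral pattern.

*Proof:* We show by downward induction that $G$ and $G'$ agree above every $k\ge0$. Theorem 11 then gives the result.

Suppose that they agree above $k$. Slide $L(G')$ to a list $L$ whose members with more than $k$ elements are the corresponding families of $G$, with $F_v$ indexed by $v$. By Proposition 14 there is a birational transition $\psi:\Theta(L)\dashrightarrow\Theta(G)$. Let $T=L_\tau$ be a $k$-element family of $G'$. By symmetry and Lemma 10, it is enough to prove that $T\in\mathcal P(G)$.

By Lemma 17(a) and (c), $T$ has a head $h$. Suppose that $T\notin\mathcal P(G)$. Then all families along the chain of $h$ have more than $k$ elements, so they are members of $L$.

Call a nonempty set $J$ of nodes on this chain a *block* if every $m\in\mathcal A$ maps $J$ onto $J$, and $F_v\setminus J$ is the same set $N_J$ for all $v\in J$. For a block $J$ and $m\in\mathcal A$,

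$$j\notin J\ \text{ and }\ L_j\cap J\ne\emptyset\quad\Longrightarrow\quad m(j)\notin J\cup N_J.\tag{3}$$

Indeed, $m(j)\notin J$ because $m(J)=J$. If $m(j)\in N_J$, choose $v\in J$ with $m(v)\in L_j$. Swapping the values at $j$ and $v$ gives an element of $\mathcal A$ that does not preserve $J$.

The chain ends in a block. If it runs into a cycle, this is Lemma 18. If it stops at $w$, then $m(w)=w$ for all $m\in\mathcal A$, since otherwise Lemma 17(c) would give $\mathrm{pa}(w)$ a head.

Now go backwards along the chain. Let $s(v)$ lie in a block $J$, with $v\notin J$. The family $F_v$ meets $J$, and $\mathrm{pa}(v)\subseteq F_{s(v)}\subseteq J\cup N_J$. By (3), $m(v)=v$ for all $m\in\mathcal A$, so $\{v\}$ is a block.

It follows that $h$ lies in a block $J$. Then $T$ meets $J$ and $T\subseteq F_h\subseteq J\cup N_J$. By (3), no value is available for $m(\tau)$. This contradicts $\mathcal A\ne\emptyset$. ∎

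## VI. RECONSTRUCTION OF THE SPECTRAL PATTERN

The preceding sections combine into the main result.

**Theorem 20:** Let $G$ and $G'$ be oriented graphs on the same nodes, and let $\ell\ge1$. The following are equivalent.

1. $\mathcal P(G)=\mathcal P(G')$.
2. Each graph explains a generic network of order $\ell$ on the other.
3. Each graph explains a set of networks of order $\ell$ on the other that is not thin.

In particular, if the spectral patterns differ, then a generic first-order network on one of the graphs is generated by no LDG on the other, of any order, causal or not.

*Proof:* Condition 1 implies 2 by Theorem 11 and Proposition 14. Condition 2 implies 3. Condition 3 implies 1 by Corollary 16 and Theorem 19. ∎

For DAGs this recovers the classes used in [1]. DAGs with the same pattern are related by reversals of covered edges [4], and these are slides. Conversely, by (2), DAGs related by slides have static models with the same closure, hence the same vanishing partial correlations and the same pattern.

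**Corollary 21:** Consider a generic network of order $\ell\ge1$ on an oriented graph $G$, and let $\mathcal G$ be the set of oriented graphs that explain it. Call $G_0\in\mathcal G$ *least* if $G_0\rightsquigarrow G'$ for all $G'\in\mathcal G$. Then $G$ is least, and every least element has spectral pattern $\mathcal P(G)$. Moreover, $\mathcal G$ contains every oriented graph with that spectral pattern.

*Proof:* There are finitely many graphs. So, outside a thin set, every explaining graph $G'$ satisfies $G\rightsquigarrow G'$. A least element $G_0$ also satisfies $G_0\rightsquigarrow G$. Both conclusions now follow from Theorem 20. ∎

When no family contains another, the selection can be made by counting, even among competitors with two-cycles.

**Corollary 22:** Let $G$ be oriented, with no family contained in another, and consider a generic network of order $\ell\ge1$ on it. Among all directed graphs that explain it, keep those with the fewest edges. Among these, keep those for which the fewest subsets of $V$ are contained in a family. Every remaining graph has the same families as $G$, and $G$ is one of them.

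*Proof:* Generically, each explaining graph $G'$ satisfies $G\rightsquigarrow G'$. By Proposition 15, $G$ survives the first step and has a transition to every survivor $G'$. So, for generic $R\in\Theta(G)$, the matrix $K(R)$ is a sum of positive semidefinite matrices supported on the families of $G'$.

Passing to rank-one limits as in Lemma 17(c), each family of $G$ lies in a family of $G'$. Hence $G$ minimizes the second count. If $G'$ attains the same count, the $n$ families of $G$ are maximal among the sets contained in families of $G'$. They are therefore the families of $G'$. ∎

As an illustration, consider tournaments, in which every pair of nodes is joined by exactly one edge. A generic network on a tournament has no nontrivial Wiener separation. Each separation is an algebraic condition, and it fails when a single link joining its two sides is nonzero.

By Lemma 13 and a dimension count, $K$ is a local diffeomorphism at $o$ for every tournament, on real matrices as well as Hermitian ones. So all tournaments fit every static covariance near $I$, and Theorem 20 is false for $\ell=0$. They also fit every rational spectrum uniformly near $I$, if the links need only be analytic on the circle. Requiring rational links changes this.

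**Corollary 23:** Let $\ell\ge1$. For all but a fraction $o(1)$ of the tournaments $G$ on $n$ nodes, the rule of Corollary 22, applied to a generic network of order $\ell$ on $G$, leaves $G$ as the only oriented graph.

*Proof:* In a uniformly random tournament, $F_u\subseteq F_v$ has probability at most $(3/4)^{n-2}$ for $u\ne v$. So Corollary 22 applies with probability tending to one.

Another oriented graph with the same families is a tournament that gives the family $F_v$ to the node $\sigma(v)$, for a permutation $\sigma$ moving $q\ge2$ nodes. For every pair $u\ne v$, exactly one of $\sigma(u)\in F_v$ and $\sigma(v)\in F_u$ must hold.

At least $q(n-1)/2$ pairs contain a moved node, and for each of them this condition has probability at most $1/2$. Each condition involves at most two edges, and each edge occurs in at most two conditions. So at least a third of these conditions can be chosen to involve disjoint sets of edges. The probability that some $\sigma$ works is at most $\sum_{q\ge2}n^q2^{-q(n-1)/6}$, which tends to zero. ∎

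## VII. CONCLUSIONS

For graphs without two-cycles, the spectral pattern determines exactly when two topologies generically generate the same rationally related processes. It reduces to the usual pattern on acyclic graphs. In the presence of loops it separates topologies that share all their Wiener separations and an open set of static covariances, and one time lag suffices for this.

The results concern exact spectra, and we make no claim about finite data records. We have not classified the graphs with two-cycles, nor given a graphical description of the one-sided relation $G\rightsquigarrow G'$.
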